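# The Codimension Conjecture for Self-Attention: Attraction, Absorption, and Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Tokens in self-attention dynamics form clusters whose geometry depends on the value matrix $V$. When $V$ has a simple dominant positive eigenvalue and a sign condition holds, the rescaled tokens are known to approach at most three parallel hyperplanes. Geshkovski, Letrouit, Polyanskiy and Rigollet conjectured that they approach at most three parallel subspaces of codimension $k$, where $k$ counts the eigenvalues of $V$ with positive real part. We disprove this conjecture as stated and prove a corrected version. It fails on an open set of prompts for certain weights, and on exceptional prompts even when the query and key matrices coincide. For almost every admissible choice of weights, however, it holds at an exponential rate for almost every prompt whose extreme hyperplanes avoid the origin. For those weights and every prompt, tokens on a common hyperplane away from the origin separate at most polynomially, although they grow exponentially. This estimate also holds for residual layers of any step size.

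## 1. Introduction

Self-attention can be modeled as an interacting particle system in which depth plays the role of time (Sander et al., 2022; Geshkovski et al., 2025). For the model without normalization, Geshkovski et al. (2023) related the limiting geometry to the spectrum of $V$. Their result for a simple dominant eigenvalue controls one coordinate of each token. Their simulations suggested that the other expanding coordinates also cluster, and they formulated this as the *codimension conjecture*.

The difficulty is a separation of scales. The leading coordinate grows exponentially faster than the others, so an error that is negligible for it can exceed the whole signal in a slower mode. Moreover, the convexity argument that controls a mode with a positive eigenvalue is unavailable for complex eigenvalues.

Our starting point is the analysis of flow matching by Cai, Su and Wang (2026), which builds on Wan et al. (2025). They localize a posterior mean in a convex set and deduce that a time-scaled copy of that set attracts and absorbs the trajectory. They then repeat the argument with finer sets, in continuous time and for Euler steps. An attention average is also a posterior mean, with the tokens serving as their own data. We apply the same scheme to it and obtain four results.

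- *Collapse of the outer classes.* Under an explicit generic condition, tokens with the same nonzero leading limit stay within distance $O(t^{d-1})$ of each other.
- *Confinement of the middle class.* For almost every prompt in which leading limits of both signs occur, the remaining tokens grow only polynomially.
- *A discrete counterpart.* The collapse of the outer classes holds for residual layers with no restriction on the step size.
- *Counterexamples.* The original conjecture is false, and it remains false if "every prompt" is weakened to "almost every prompt".

The closest result is the three-hyperplane theorem of Geshkovski et al. (2023), from which we take the rescaling and the first stage of the analysis. We go beyond it in three ways: we control all $k$ expanding directions, including complex ones; we bound the unscaled separation of tokens; and we obtain exponential rates. Other work treats hardmax attention (Alcalde et al., 2025), Gaussian token distributions (Castin et al., 2025), or tokens on the sphere, with or without a causal mask (Karagodin et al., 2024; Altafini, 2026; Nguyen et al., 2026; Yi, 2026). To our knowledge, none of it decides the conjecture.

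| Stage | Result | Tokens | Prompts | Conclusion |
|---|---|---|---|---|
| First | Theorem 3 (known) | all | all | at most three hyperplanes |
| Second | Theorems 5, 6 | outer classes | all | separation $O(t^{d-1})$ |
| Third | Theorem 7 | middle class | a.e. two-sided | size $O(t^{2d-1})$ |
| Combined | Theorem 8 | all | a.e. nondegenerate | at most three subspaces of codimension $k$ |

One case remains open. For generic weights, we do not determine whether the degenerate prompts that violate the conjecture form a null set.

**Organization.** Section 2 states the problem, and Section 3 develops the posterior-mean representation. Section 4 contains the stagewise theory and Section 5 the counterexamples. All proofs are in the appendices.

## 2. Problem Formulation and Notation

### 2.1 Self-attention dynamics

Let $Q,K,V\in\mathbb R^{d\times d}$ and $A=Q^\top K$. Tokens $x_1,\dots,x_n\in\mathbb R^d$ evolve by

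$$
\dot x_i=Vm_i,\qquad m_i=\sum_jP_{ij}x_j,\qquad P_{ij}=\frac{e^{L_{ij}}}{\sum_l e^{L_{il}}},\qquad L_{ij}=x_i^\top Ax_j. \tag{1}
$$

The initial configuration is the *prompt*. The vector field is smooth and $|m_i|\le\max_j|x_j|$, so solutions exist for all real times. The *rescaled tokens* are $z_i=e^{-tV}x_i$.

Following Geshkovski et al. (2023), we call $(Q,K,V)$ a *good triple* if:

1. $V$ has an algebraically simple eigenvalue $\lambda>0$, and all other eigenvalues have modulus less than $\lambda$;
2. its eigenvector $\varphi$ satisfies $\varphi^\top A\varphi>0$.

All triples below are good, and we normalize $\varphi^\top A\varphi=1$.

**Codimension conjecture** (Geshkovski et al., 2023). *Let $k$ be the number of eigenvalues of $V$ with positive real part. There are at most three parallel affine subspaces of codimension $k$ such that the distance from each $z_i(t)$ to one of them tends to zero.*

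### 2.2 Observability

**Assumption O.** Every eigenvector $v\in\mathbb C^d$ of $V$ with nonzero eigenvalue satisfies

$$\text{(O1)}\quad\varphi^\top Av\ne0,\qquad\qquad\text{(O2)}\quad v^\top A\varphi\neq0 .$$

These are observability conditions in the form of the test of Hautus (1969). They say that the dominant query sees every mode of the keys, and that the dominant key sees every mode of the queries. If the nonzero eigenvalues of $V$ are simple, the assumption excludes only a proper algebraic set of pairs $(Q,K)$. It therefore holds for almost every good triple. It allows $V$ and $A$ to be nonsymmetric and of low rank.

### 2.3 Basic notation

Let $E$ be the real invariant subspace of $V$ belonging to the eigenvalues with nonpositive real part. It has codimension $k$. Let $\Pi$ be the spectral projection with kernel $E$, so that

$$\operatorname{dist}(z,p+E)\le|\Pi z-p|.$$

Fix $\kappa>0$ smaller than every positive real part of an eigenvalue. Then $t^r\|e^{-tV}\Pi\|=O(e^{-\kappa t})$ for every $r$.

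Let $\psi^\top V=\lambda\psi^\top$ with $\psi^\top\varphi=1$, and write

$$x_i=y_i\varphi+w_i,\qquad y_i=\psi^\top x_i,\qquad s_i=e^{-\lambda t}y_i,\qquad \bar s_i=\sum_jP_{ij}s_j .$$

Fix $\rho\in(0,\lambda)$ larger than the moduli of the other eigenvalues, and put $\gamma=\lambda-\rho$. Constants $c,C>0$ may depend on the weights and the prompt, but never on time.

## 3. The Attention Average as a Posterior Mean

Row $i$ of $P$ is the empirical distribution of the tokens, tilted exponentially by the query. If $Q=K$, it is exactly a Gaussian posterior, since

$$P_{ij}\propto e^{|Kx_j|^2/2}\,e^{-|Kx_i-Kx_j|^2/2}.$$

For a nonempty index set $J$, define the posterior mass and the restricted posterior mean by

$$P_i(J)=\sum_{j\in J}P_{ij},\qquad m_i^J=\frac1{P_i(J)}\sum_{j\in J}P_{ij}x_j .$$

**Lemma 1 (Posterior-mean localization).** *Let $\mathcal C_J=\operatorname{Conv}\{x_j:j\in J\}$.*

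1. *$m_i^J\in\mathcal C_J$, and $x_i^\top A(\xi-m_i^J)\le\log n$ for all $\xi\in\mathcal C_J$.*
2. *$|m_i-m_i^J|\le2P_i(J^c)\max_j|x_j|$.*

**Lemma 2 (Leading coordinate).**

1. *(Absorption) We have $\dot s_i=\lambda(\bar s_i-s_i)$, and the intervals $[\min_is_i,\max_is_i]$ are nested decreasing.*
2. *(Separation of scales) We have $|w_i|\le Ce^{\rho t}$ and $L_{ij}=e^{2\lambda t}\big(s_is_j+O(e^{-\gamma t})\big)$.*
3. *(Localization) We have*
$$s_i\bar s_i\ge\max_js_is_j-C_0e^{-\gamma t}. \tag{2}$$
*Here $C_0=C_1(1+Y_0W_0+W_0^2)$, where $Y_0=\max_i|y_i(0)|$, $W_0=\max_i|w_i(0)|$, and $C_1$ does not depend on the prompt.*

Both lemmas are proved in Appendix B.1.

## 4. Stagewise Geometry of Self-Attention

### 4.1 Attraction and absorption in the leading coordinate

Put $a=\lim\max_is_i$ and $b=\lim\min_is_i$. The first stage is the three-hyperplane theorem, in the form we need.

**Theorem 3 (Geshkovski et al., 2023).** *Every $s_i(t)$ converges. A positive limit equals $a$, and a negative limit equals $b$.*

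Let $I_+$, $I_0$, $I_-$ be the sets of tokens with positive, zero and negative limit. We call $I_\pm$ the *outer classes* and $I_0$ the *middle class*. A prompt is *nondegenerate* if $ab\ne0$, and *two-sided* if $b<0<a$. Thus a prompt is nondegenerate exactly when it is two-sided or $I_0$ is empty.

**Proposition 4 (Nondegenerate prompts).**

1. *The nondegenerate prompts form an open set.*
2. *If all $y_i(0)$ are positive, or all are negative, then $I_0$ is empty.*
3. *If $\sum_iy_i(0)\neq0$, then $I_0$ is empty for the triple $(\beta Q,K,V)$, for all sufficiently small $\beta>0$.*
4. *If the $y_i(0)$ take both signs, then the prompt $(Hy_i(0)\varphi+w_i(0))_i$ is two-sided for all sufficiently large $H$.*

Part 2 applies, for example, whenever $V$ and the tokens have positive entries. Appendix C.1 proves both statements.

### 4.2 Attraction within the outer classes

**Theorem 5 (Collapse of the outer classes).** *Assume (O1). For every prompt, each nonempty outer class $I_\pm$ has the following properties.*

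1. *(Polynomial separation) $|x_i(t)-x_j(t)|=O(t^{d-1})$ for $i,j\in I_\pm$.*
2. *(Attraction) There is a point $p_\pm$ such that $|\Pi z_i(t)-p_\pm|=O(e^{-\kappa t})$ for all $i\in I_\pm$.*

The mechanism is easiest to see for invertible $V$. All queries in an outer class point almost along $\varphi$ or almost along $-\varphi$. Their posterior means therefore nearly agree in the single functional $f=\varphi^\top A$, and the width of the class in the functional $fV^{-1}$ is almost constant.

The posterior means lie essentially in the convex hull of the class, so this width bounds the growth rate of the width in $fV^{-2}$. Continuing in this way costs one power of $t$ per step. Observability ensures that $d$ steps cover every direction.

The same argument applies to the residual layers

$$x_i^{\ell+1}=x_i^\ell+hVm_i^\ell,\qquad h>0. \tag{3}$$

**Theorem 6 (Discrete version of Theorem 5).** *Assume (O1), and fix any $h>0$ and any prompt. The conclusion of Theorem 3 holds for $s_i^\ell=(1+h\lambda)^{-\ell}\psi^\top x_i^\ell$. Each resulting outer class has the following properties.*

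1. *(Polynomial separation) $|x_i^\ell-x_j^\ell|=O(\ell^{d-1})$ within the class.*
2. *(Attraction) The points $(I+hV)^{-\ell}\Pi x_i^\ell$ converge geometrically to a common limit. The inverse is taken on the range of $\Pi$.*

The proofs are in Appendices C.2 and C.3.

### 4.3 Confinement of the middle class

**Theorem 7 (Middle class).** *Under Assumption O, for Lebesgue-almost every two-sided prompt and every $i\in I_0$,*

$$|x_i(t)|=O(t^{2d-1})\qquad\text{and}\qquad|\Pi z_i(t)|=O(e^{-\kappa t}).$$

A middle token that attends too strongly to one outer class is absorbed by it. To avoid this, it must stay close to the hyperplane $x^\top A\varphi=0$. By observability, it can then grow exponentially only by continuing to pay some attention to the outer classes. That attention expands phase-space volume too quickly to occur on a set of positive measure. Appendix C.4 makes this precise.

Theorems 5 and 7 together give the corrected conjecture.

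**Theorem 8 (Codimension theorem).** *Under Assumption O, for almost every nondegenerate prompt, each $z_i(t)$ lies within distance $O(e^{-\kappa t})$ of one of at most three parallel subspaces of codimension $k$:*

$$p_++E\quad(i\in I_+),\qquad E\quad(i\in I_0),\qquad p_-+E\quad(i\in I_-).$$

*If $I_0$ is empty, there is no exceptional set of prompts, and (O1) suffices.*

## 5. Failure of the Conjecture as Stated

Without observability, the conjecture can fail on an open set of prompts, all of whose tokens belong to one outer class.

**Theorem 9 (An open set of counterexamples).** *For $d=k=3$ and $n=6$, there are a good triple and a nonempty open set of nondegenerate prompts for which $|z_i(t)|\to\infty$ for every $i$.*

With observability, the conjecture can still fail for particular prompts.

**Theorem 10 (Arbitrarily many clusters).** *For every $d=k=n\ge4$, there are a good triple with $Q=K$ satisfying Assumption O and a degenerate prompt for which the $z_i(t)$ converge to $d$ distinct points.*

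When $k=d$, subspaces of codimension $k$ are points, so each theorem contradicts the conjecture. The constructions are in Appendix D.

## 6. Conclusion

The spectrum of $V$ alone does not determine the codimension of self-attention clusters. It also matters whether the dominant query observes the slower modes. When it does, localizing the posterior mean in one direction collapses each outer class in every expanding direction. When it does not, the slower modes can sustain their own attention pattern and diverge.

Two questions remain. The first is the measure of the degenerate counterexamples under Assumption O. The second is whether Theorem 7 has a discrete counterpart, since its proof uses the injectivity of the continuous flow.

## Appendix A. Guide to the Appendix

Appendix B proves the localization lemmas and two auxiliary tools: a growth bound for moving convex hulls and a volume bound. Appendix C treats the three stages in order. The growth bound is used twice, for differences of outer tokens and for the middle tokens themselves. Appendix D constructs the counterexamples.

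We repeatedly use that a maximum of finitely many locally Lipschitz functions has, almost everywhere, the derivative of a function attaining it.

## Appendix B. Auxiliary Tools

### B.1 Proofs for Section 3

*Proof of Lemma 1.* Let $Z=\sum_{j\in J}e^{L_{ij}}$ and $q_j=e^{L_{ij}}/Z$ for $j\in J$. Then $m_i^J=\sum_jq_jx_j\in\mathcal C_J$, and

$$x_i^\top Am_i^J=\log Z+\sum_{j\in J}q_j\log q_j\ge\max_{j\in J}L_{ij}-\log n .$$

This proves part 1. Part 2 follows from $m_i-m_i^J=\sum_{j\notin J}P_{ij}(x_j-m_i^J)$. ∎

*Proof of Lemma 2.* Equation (1) gives $\dot y_i=\lambda\sum_jP_{ij}y_j$ and $\dot w_i=V\sum_jP_{ij}w_j$. The first identity gives the equation for $s_i$. Its right side is nonpositive at a maximizing index and nonnegative at a minimizing index, which proves part 1.

Choose a norm on $\ker\psi^\top$ in which $V$ has operator norm at most $\rho$. Grönwall's inequality gives $|w_i|\le CW_0e^{\rho t}$, with $C$ independent of the prompt. Since $|y_i|\le Y_0e^{\lambda t}$, we get

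$$|L_{ij}-y_iy_j|\le C(Y_0W_0+W_0^2)e^{(\lambda+\rho)t}.$$

This proves part 2. Lemma 1 gives $\sum_jP_{ij}L_{ij}\ge\max_jL_{ij}-\log n$. Dividing by $e^{2\lambda t}$ proves (2). ∎

### B.2 Growth of a moving convex hull

**Lemma 11 (Propagation from one functional).** *Let $f$ be a real linear functional that vanishes on no complex eigenvector of $V$ with nonzero eigenvalue. Let finitely many $C^1$ curves satisfy*

$$\dot\xi_\alpha=V(\mu_\alpha+e_\alpha),\qquad\mu_\alpha(t)\in\operatorname{Conv}\{\xi_\beta(t)\}_\beta,$$

*with $\mu_\alpha$ and $e_\alpha$ continuous. Put $D=\max_\alpha|\xi_\alpha|$. Suppose that, for a continuous $u\ge0$ and all large $t$,*

$$|f(\mu_\alpha)|+|e_\alpha|\le g(t):=Ce^{-\gamma t}(1+D(t))+u(t).$$

*Then*

$$D(t)\le C'(1+t)^{d-1}\Big(1+\int_0^tu\Big).$$

*Proof.* After enlarging $C$, the hypothesis holds for all $t\ge0$. Put $G(t)=1+\int_0^tg$. For a linear map $T$, write $[T](t)=\max_\alpha|T\xi_\alpha(t)|$. Convexity gives $|TV\mu_\alpha|\le[TV]$, so

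$$[T](t)\le C_TG(t)+\int_0^t[TV]. \tag{4}$$

Decompose $\mathbb R^d=N\oplus F$ into invariant subspaces, with $V$ nilpotent on $N$ and invertible on $F$. Let $d_0=\dim N$, and let $\Pi_0$ be the projection onto $N$ along $F$. Let $W$ equal $V^{-1}$ on $F$ and $0$ on $N$.

If $d_0\ge1$, then $\Pi_0V^{d_0}=0$. Applying (4) successively to $\Pi_0V^{d_0-1},\dots,\Pi_0$ gives

$$[\Pi_0]\le C(1+t)^{d_0-1}G.$$

If $d_0=0$, then $[\Pi_0]=0$. Since $WV=I-\Pi_0$,

$$\frac d{dt}fW\xi_\alpha=f(\mu_\alpha)-f\Pi_0\mu_\alpha+fWVe_\alpha .$$

Hence $[fW]\le C(1+t)^{d_0}G$ in both cases. For $r\ge1$ we have $fW^{r+1}V=fW^r$, so (4) yields

$$[fW^r]\le C(1+t)^{d_0+r-1}G,\qquad1\le r\le d-d_0 .$$

The common kernel of $\Pi_0,fW,\dots,fW^{d-d_0}$ lies in $F$, and it is $W$-invariant by the Cayley–Hamilton theorem. If it were nonzero, its complexification would contain an eigenvector $v$ of $V$ with eigenvalue $\nu\ne0$. Then $f(v)=\nu fWv=0$, contrary to the hypothesis. The common kernel is therefore trivial, and

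$$D\le C(1+t)^{d-1}G.$$

It follows that $\dot G\le Ce^{-\gamma t}(1+t)^{d-1}G+u$. The coefficient of $G$ is integrable, so Grönwall's inequality gives $G\le C(1+\int_0^tu)$. ∎

### B.3 Volume growth

**Lemma 12 (Divergence bound).** *The divergence of (1) in $\mathbb R^{nd}$ is $\Delta=\sum_i\Delta_i$, where*

$$\Delta_i=P_{ii}\operatorname{tr}V+\sum_jP_{ij}\big(V(x_j-m_i)\big)^\top A(x_j-m_i)+P_{ii}\,x_i^\top AV(x_i-m_i). \tag{5}$$

*For almost every prompt there is $C$ such that $\int_0^N\Delta\,dt\le CN$ for all integers $N\ge1$.*

*Proof.* The derivative of $m_i$ with respect to $x_i$ in direction $v$ is

$$P_{ii}v+\sum_jP_{ij}\big(v^\top A(x_j-m_i)\big)(x_j-m_i)+P_{ii}(x_i^\top Av)(x_i-m_i).$$

Applying $V$ and taking the trace gives (5).

By Liouville's formula, the time-$N$ flow has Jacobian determinant $J_N=\exp\int_0^N\Delta$. This flow is injective and maps $B=\{\max_i|x_i|\le r\}$ into $e^{\|V\|N}B$. Hence

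$$\int_BJ_N\le e^{nd\|V\|N}\operatorname{vol}B.$$

The sum $\sum_Ne^{-(nd\|V\|+1)N}J_N$ is thus integrable on $B$, and so finite almost everywhere. Taking logarithms and letting $r$ range over the integers proves the claim. ∎

## Appendix C. Proofs for Section 4

The dynamics is invariant under changing the sign of all tokens. Statements about $I_-$ therefore follow from those about $I_+$.

### C.1 The leading coordinate

*Proof of Theorem 3.* Suppose $\limsup s_i>\theta>0$, so that $a>\theta$. Choose $T$ with $s_i(T)>\theta$ and $C_0e^{-\gamma T}/\theta<a-\theta$.

**Absorption.** If $t\ge T$ and $s_i\ge\theta$, then (2) gives

$$\bar s_i\ge a-C_0e^{-\gamma t}/\theta>\theta. \tag{6}$$

Thus $\dot s_i>0$ whenever $s_i=\theta$, and $s_i\ge\theta$ on $[T,\infty)$.

**Attraction.** By (6), $\dot s_i\ge\lambda(a-s_i)-Ce^{-\gamma t}$. Hence $\liminf s_i\ge a$, and so $s_i\to a$.

By symmetry, $\liminf s_i<0$ implies $s_i\to b$. In the remaining case, $s_i\to0$. ∎

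*Proof of Proposition 4.* Let $M=\max_is_i$. While $M>0$, inequality (2) gives $\frac d{dt}M^2\ge-2\lambda C_0e^{-\gamma t}$ almost everywhere. Therefore $a>0$ holds if and only if

$$M(T)>\big(2\lambda C_0e^{-\gamma T}/\gamma\big)^{1/2}\quad\text{for some }T\ge0. \tag{7}$$

This is an open condition on the prompt, and by symmetry so is $b<0$. By Lemma 2, $b>0$ holds if and only if all $y_i(T)$ are positive for some $T$. This condition is open, as is $a<0$. The nondegenerate set is $\{b>0\}\cup\{a<0\}\cup\{b<0<a\}$, which proves parts 1 and 2.

For $\beta=0$ the attention is uniform, and

$$y_i(t)=y_i(0)+(e^{\lambda t}-1)\frac1n\sum_jy_j(0).$$

At some finite time these numbers all have the same strict sign. Continuous dependence on $\beta$ and part 2 prove part 3.

In part 4, $M(0)$ is a positive multiple of $H$, whereas $C_0=O(H)$. So (7) holds with $T=0$ for large $H$. The same argument gives $b<0$. ∎

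### C.2 Proof of Theorem 5

Let $J=I_+$ and $D=\max_{i,j\in J}|x_i-x_j|$. All estimates below are for large $t$.

**Isolation.** If $i,j\in J$ and $l\notin J$, then $\lim s_i(s_j-s_l)\ge a^2$. Lemma 2 gives

$$P_i(J^c)\le n\exp(-a^2e^{2\lambda t}/2). \tag{8}$$

Since $\max_j|x_j|=O(e^{\lambda t})$, Lemma 1 gives $|m_i-m_i^J|\le Ce^{-\gamma t}$.

**Localization.** For $i,j\in J$, apply Lemma 1 with $\xi=m_j^J$:

$$(y_i\varphi+w_i)^\top A(m_j^J-m_i^J)\le\log n .$$

Here $y_i\ge ae^{\lambda t}/2$, $|w_i|\le Ce^{\rho t}$ and $|m_j^J-m_i^J|\le D$. Dividing by $y_i$, and then exchanging $i$ and $j$, gives

$$|\varphi^\top A(m_i^J-m_j^J)|\le Ce^{-\gamma t}(1+D).$$

**Polynomial separation.** Apply Lemma 11 to the family indexed by $(i,j)\in J^2$, with

$$\xi_{ij}=x_i-x_j,\qquad\mu_{ij}=m_i^J-m_j^J,\qquad e_{ij}=(m_i-m_i^J)-(m_j-m_j^J).$$

Take $f=\varphi^\top A$ and $u=0$. A difference of two convex combinations is a convex combination of differences, so $\mu_{ij}$ lies in the required hull. The condition on $f$ is (O1). We obtain $D=O(t^{d-1})$.

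**Attraction.** For $i\in J$ we now have $|m_i-x_i|=O(t^{d-1})$. Therefore

$$\frac d{dt}\Pi z_i=e^{-tV}\Pi V(m_i-x_i)=O(e^{-\kappa t}),$$

and $\Pi z_i$ converges at this rate. The limits agree because $\Pi(z_i-z_j)=e^{-tV}\Pi(x_i-x_j)\to0$. ∎

### C.3 Proof of Theorem 6

Put $\Lambda_\ell=(1+h\lambda)^\ell$, $\epsilon_\ell=(1+h\rho)^\ell/\Lambda_\ell$ and $\tau=h\lambda/(1+h\lambda)\in(0,1)$. Then (3) gives the exact convex combination

$$s_i^{\ell+1}=(1-\tau)s_i^\ell+\tau\bar s_i^\ell,$$

as well as $|w_i^\ell|\le C(1+h\rho)^\ell$. The leading intervals are therefore nested. Estimates (2) and (6) hold with $\epsilon_\ell$ in place of $e^{-\gamma t}$.

Suppose $\limsup s_i^\ell>\theta>0$. Once $s_i^\ell\ge\theta$ at a sufficiently late step, the convex combination keeps it there, and

$$s_i^{\ell+1}\ge(1-\tau)s_i^\ell+\tau(a-C\epsilon_\ell).$$

So $s_i^\ell\to a$, which gives the discrete form of Theorem 3.

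The isolation and localization steps of Appendix C.2 concern a single time. They hold with $\Lambda_\ell$ and $\epsilon_\ell$ in place of $e^{\lambda t}$ and $e^{-\gamma t}$. Define

$$G_\ell=1+\sum_{r<\ell}\epsilon_r(1+D_r).$$

Summing (3) gives the analogue of (4):

$$[T]_\ell\le C_TG_\ell+h\sum_{r<\ell}[TV]_r.$$

Similarly, $[fW]_\ell\le CG_\ell+C\sum_{r<\ell}[\Pi_0]_r$. The induction in Lemma 11 then gives $D_\ell\le C(1+\ell)^{d-1}G_\ell$. Consequently

$$G_{\ell+1}\le\big(1+C\epsilon_\ell(1+\ell)^{d-1}\big)G_\ell,$$

and $G_\ell$ is bounded. This proves part 1.

The increment of $(I+hV)^{-\ell}\Pi x_i^\ell$ is $h(I+hV)^{-\ell-1}\Pi V(m_i^\ell-x_i^\ell)$. It decays geometrically, because $|1+h\nu|>1$ whenever $\operatorname{Re}\nu>0$. Part 1 shows that the limits agree. ∎

### C.4 Proof of Theorem 7

Fix a two-sided prompt for which the bound of Lemma 12 holds and $I_0\neq\emptyset$. Define

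$$R=1+\max_{i\in I_0}|x_i|,\qquad\varepsilon_i=P_i(I_0^c),\qquad U(t)=1+\int_0^te^{\lambda t'}\sum_{i\in I_0}\varepsilon_i(t')\,dt' .$$

All estimates below hold for $t\ge T$, with $T$ sufficiently large.

**Step 1: absorption by the outer classes.** Choose $\theta\in(0,1)$ with $(1-\theta)a+\theta b>a/2$ and $(1-\theta)b+\theta a<b/2$. We claim that

$$P_i(I_+)<1-\theta\quad\text{and}\quad P_i(I_-)<1-\theta\qquad(i\in I_0). \tag{9}$$

If $P_i(I_+)\ge1-\theta$, then $\bar s_i\ge a/2$. The derivative of $\log\big(P_i(I_+)/P_i(I_+^c)\big)$ is a convex combination, over $j\in I_+$ and $l\notin I_+$, of the quantities

$$\dot L_{ij}-\dot L_{il}=\dot x_i^\top A(x_j-x_l)+x_i^\top A(\dot x_j-\dot x_l)=e^{2\lambda t}\big(\lambda\bar s_i(s_j-s_l)+o(1)\big).$$

Here we used $x_i=o(e^{\lambda t})$, which holds for $i\in I_0$. Since $s_j-s_l\ge a-o(1)$, these quantities are positive when $\bar s_i\ge a/2$.

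The condition $P_i(I_+)\ge1-\theta$ would therefore persist once it held at a time $t\ge T$. It would force $\liminf s_i\ge a/2$, contradicting $i\in I_0$. This proves (9).

**Step 2: localization near a hyperplane.** Fix $i\in I_0$ and $j\in I_+$. By (9), some $l\notin I_+$ has $P_{il}\ge\theta/n$. Hence

$$(x_i^\top A\varphi)(y_j-y_l)+x_i^\top A(w_j-w_l)=L_{ij}-L_{il}\le\log(n/\theta).$$

Since $y_j-y_l\ge ae^{\lambda t}/2$, this bounds $x_i^\top A\varphi$ from above. The class $I_-$ gives the lower bound, so

$$|x_i^\top A\varphi|\le Ce^{-\gamma t}R. \tag{10}$$

Because $y_i=x_i^\top A\varphi-w_i^\top A\varphi$, we get $R\le Ce^{\rho t}+Ce^{-\gamma t}R$. Thus $R\le Ce^{\rho t}$.

Now apply Lemma 11 with $\xi_i=x_i$ and $\mu_i=m_i^{I_0}$ for $i\in I_0$, and $f(\xi)=\xi^\top A\varphi$. The condition on $f$ is (O2). Inequality (10) bounds $f(\mu_i)$, and Lemma 1 gives $|e_i|\le Ce^{\lambda t}\varepsilon_i$. Therefore

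$$R\le C(1+t)^{d-1}U\qquad\text{and}\qquad R^2\le C(1+t)^{d-1}e^{\rho t}U. \tag{11}$$

**Step 3: a lower bound on the divergence.** For $\xi=\eta\varphi+\omega$ with $\psi^\top\omega=0$, Young's inequality gives

$$(V\xi)^\top A\xi\ge\tfrac\lambda2\eta^2-C|\omega|^2 .$$

For $i\in I_0$, the second term of (5) is thus at least

$$\frac\lambda2\sum_{j<l}P_{ij}P_{il}(y_j-y_l)^2-C\sum_jP_{ij}|w_j|^2 .$$

By (9), the first sum is at least

$$ce^{2\lambda t}\max_\pm P_i(I_\pm)\big(1-P_i(I_\pm)\big)\ge c\,\theta\,e^{2\lambda t}\varepsilon_i/2.$$

The second sum is at most $CR^2+Ce^{2\rho t}\varepsilon_i$. The other two terms of (5) are bounded in absolute value by

$$CR(R+e^{\lambda t}\varepsilon_i)\le CR^2+Ce^{(\lambda+\rho)t}\varepsilon_i.$$

Since $\rho<\lambda$, we conclude that

$$\Delta_i\ge ce^{2\lambda t}\varepsilon_i-CR^2\qquad(i\in I_0).$$

For an outer token, Theorem 5 and (8) give $|\Delta_i|\le C(1+t)^{d-1}e^{\lambda t}$. Summing over all tokens and using (11),

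$$\Delta\ge ce^{\lambda t}\dot U-C(1+t)^{d-1}\big(e^{\rho t}U+e^{\lambda t}\big). \tag{12}$$

**Step 4: polynomial growth.** Integrate (12) over $[T,N]$ and apply Lemma 12. Since $\dot U\ge0$, we may keep only the part of the positive term that comes from $[N-1,N]$. Dividing by $e^{\lambda N}$ gives

$$U(N)-U(N-1)\le CN^{d-1}\big(e^{-\gamma N}U(N)+1\big).$$

The coefficients $N^{d-1}e^{-\gamma N}$ are summable, so $U(N)=O(N^d)$. As $U$ is nondecreasing, (11) gives $R=O(t^{2d-1})$. Finally, $\Pi z_i=e^{-tV}\Pi x_i=O(e^{-\kappa t})$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 9

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let $\zeta=e^{\mathrm i\pi/3}$. For $x=(y,w)$ and $x'=(y',w')$, define

$$Vx=(5y,\,4\bar\zeta w),\qquad x^\top Ax'=yy'+\operatorname{Re}(\bar\zeta\,\bar w\,w').$$

Take $Q=I$ and $K=A$. The eigenvalues of $V$ are $5$ and $2\pm2\sqrt3\,\mathrm i$. The triple is good and $k=3$, but (O1) fails.

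Index the tokens modulo 6, and write $w_j=He^{4t}\zeta^jv_j$, where $H\ge10$ will be chosen below. Consider the open set of prompts

$$1<y_j(0)<2,\qquad|v_j(0)-1|<1/40 .$$

These prompts are nondegenerate, and Lemma 2 gives $0<y_j\le2e^{5t}$. Let $\eta\in\mathbb R^6$ be the vector $(y_j)_j$ minus its mean, so $|\eta(0)|<2$. We show that the trajectory stays in the moving set

$$\max_j|v_j-1|\le1/20,\qquad|\eta|\le3e^{5t/2}. \tag{13}$$

**Localization.** While (13) holds, $|\bar v_iv_j-1|\le1/8$. Also

$$L_{ij}=y_iy_j+H^2e^{8t}\operatorname{Re}(\zeta^{j-i-1}\bar v_iv_j).$$

For $j\ne i+1$ we have $\operatorname{Re}\zeta^{j-i-1}\le1/2$, so

$$L_{i,i+1}-L_{ij}\ge\tfrac14H^2e^{8t}-12e^{15t/2}\ge\tfrac18H^2e^{8t}.$$

Let $S$ be the cyclic shift, $(Sy)_i=y_{i+1}$. Each row of $P-S$ has $\ell^1$ norm at most

$$g_H(t)=10\exp(-H^2e^{8t}/8).$$

**Absorption.** With absolute implied constants,

$$\dot v_j=4(v_{j+1}-v_j)+O(g_H),\qquad\dot\eta=5S\eta+O(e^{5t}g_H).$$

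The term $4(v_{j+1}-v_j)$ cannot increase $\max_j|v_j-1|$. On vectors of mean zero, $\langle\eta,S\eta\rangle\le\cos(\pi/3)|\eta|^2=|\eta|^2/2$. Hence, up to the first exit from (13),

$$\max_j|v_j-1|\le\frac1{40}+C\int_0^\infty g_H\,dt,\qquad e^{-5t/2}|\eta|\le2+C\int_0^\infty e^{5t/2}g_H\,dt .$$

Both integrals tend to zero as $H\to\infty$. For large $H$, both bounds are strictly better than (13), so no exit occurs.

The complex component of $z_j$ has modulus

$$|e^{-4\bar\zeta t}w_j|=He^{2t}|v_j|\ge\tfrac{19}{20}He^{2t},$$

which tends to infinity. ∎

### D.2 Proof of Theorem 10

Let $V=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\dots>\lambda_d>0$. Let $A_{ii}=1$ and $A_{ij}=-1/d$ for $i\ne j$. The eigenvalues of $A$ are $1/d$ and $1+1/d$, so we may take $Q=K=A^{1/2}$. The triple is good, and Assumption O holds because no entry of $A$ vanishes.

Let $\mathbf e_i$ be the standard basis and put $H_i(t)=He^{\lambda_it}$. For $T>0$, solve (1) backward from $x_i(T)=H_i(T)\mathbf e_i$. The errors $\delta_i=x_i-H_i\mathbf e_i$ satisfy

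$$\delta_i(t)=-\int_t^Te^{(t-t')V}V(m_i-x_i)(t')\,dt',$$

where $\|e^{(t-t')V}\|\le1$.

Suppose $t\ge0$, $\max_i|\delta_i|\le1$, and $H$ is large. Then $L_{ii}\ge H_i^2/2$, and for $j\neq i$,

$$L_{ij}\le-H_iH_j/d+2(H_i+H_j+1)\le0 .$$

Consequently

$$|m_i-x_i|\le CHe^{\lambda_1t}\exp(-H^2e^{2\lambda_dt}/2),$$

with $C$ independent of $H$ and $T$. The integral of this bound over $[0,\infty)$ tends to zero as $H\to\infty$. For a fixed large $H$, a backward first-exit argument therefore gives $|\delta_i|\le1/2$ on $[0,T]$, for every $T$.

The resulting prompts are bounded, so they converge along a sequence $T\to\infty$. By continuous dependence, the solution starting from the limit prompt satisfies $|\delta_i(t)|\le1/2$ for all $t\ge0$. Hence

$$z_i=H\mathbf e_i+e^{-tV}\delta_i\longrightarrow H\mathbf e_i.$$

These are $d$ distinct points. Only the first has a nonzero leading coordinate, so $a=H$ and $b=0$. ∎

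## References

- A. Alcalde, G. Fantuzzi and E. Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. *SIAM Journal on Mathematics of Data Science*, 2025.
- C. Altafini. Asymptotic analysis of discrete-time self-attention dynamics in transformers. arXiv:2610.13518, 2026.
- J.-F. Cai, Z. Su and C. Wang. Particle dynamics of flow matching and classifier-free guidance from a stagewise geometry perspective. arXiv preprint, September 2026.
- V. Castin, P. Ablin, J. A. Carrillo and G. Peyré. A unified perspective on the dynamics of deep transformers. arXiv:2501.18322, 2025.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on transformers. *Bulletin of the American Mathematical Society*, 2025.
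- M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae*, 1969.
- N. Karagodin, Y. Polyanskiy and P. Rigollet. Clustering in causal attention masking. *NeurIPS*, 2024.
- T. T. Nguyen, D.-T. Pham, H.-S. Do, T. M. Nguyen and T. N. Vo. Two-clustering regime of token dynamics in causal attention. arXiv:2611.18088, 2026.
- M. E. Sander, P. Ablin, M. Blondel and G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.
- Z. Wan, Q. Wang, G. Mishne and Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. *ICML*, 2025.
- J. Yi. Attention can hold tokens apart: Stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.
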